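# A Short Proof That Bounded Unions of Tree Pattern Languages Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arimura proved that, for every $k\ge 2$, it is NP-complete to decide whether some union of at most $k$ tree pattern languages is consistent with given examples. We derive this theorem from one identity: overlaying two trees commutes with substitution. The proof needs no gadgets and no separate treatment of repeated variables. It works over every fixed alphabet that has a constant and a symbol of arity at least two.

## 1 Preliminary

Let $\Sigma$ be a finite alphabet of function symbols, each with an arity. Symbols of arity zero are *constants*. Terms built from $\Sigma$ and variables are called *tree patterns*, and those without variables are *ground trees*. The *size* of a term is its number of nodes. A *ground substitution* $\sigma$ assigns a ground tree $x\sigma$ to each variable $x$, and $p\sigma$ is the result of applying it to a pattern $p$. The *language* $L(p)$ consists of all such trees $p\sigma$. A pattern with no repeated variable is *regular*.

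Following [2], we write $\mathcal{TPL}^k$ for the class of sets $L(q_1)\cup\dots\cup L(q_l)$ with $0\le l\le k$, and $\mathcal{TPL}^k_{reg}$ for the subclass in which every $q_j$ is regular. A set $L$ is *consistent* with positive examples $Pos$ and negative examples $Neg$ if it contains all of $Pos$ and none of $Neg$. For either class $\mathcal C$ we study the following problem.

> **CONSISTENCY($\mathcal C$)**
> **Instance:** Two disjoint finite sets $Pos$ and $Neg$ of ground trees.
> **Question:** Does $\mathcal C$ have a member consistent with $Pos$ and $Neg$?

We call $\mathcal C$ *PAC-learnable* if some algorithm does the following for every target in $\mathcal C$ and every distribution on ground trees of size at most $s$. Given random labelled examples and time polynomial in $s$, $1/\varepsilon$ and $1/\delta$, it outputs patterns defining a member of $\mathcal C$ whose error is at most $\varepsilon$ with probability at least $1-\delta$. The following standard fact is used only for Corollary 5.

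**Theorem 1 (Pitt and Valiant [8], Blumer et al. [4])** *PAC-learnability of $\mathcal C$ implies that* CONSISTENCY($\mathcal C$) *belongs to* RP.

## 2 Hardness of the class $\mathcal{TPL}^k$

A *hypergraph* has a vertex set $V=\{1,\dots,n\}$ and a family $E$ of subsets of $V$, called *edges*, each with at least two elements. It is *$k$-colourable* if its vertices can be coloured with $1,\dots,k$ so that no edge is monochromatic. We reduce from this classical problem. Its textbook hardness proof is included so that the main theorem depends only on the NP-hardness of SAT.

**Theorem 2 (see Lovász [7])** *Hypergraph $k$-colourability is* NP-*hard for each $k\ge2$.*

**Proof.** Given a CNF formula with nonempty clauses, take as vertices all literals and a new vertex $z$. Take as edges $\{u,\bar u\}$ for each variable $u$, and $C\cup\{z\}$ for each clause $C$. If the colour of $z$ is read as *false*, the valid 2-colourings are exactly the satisfying assignments. To pass from $k$ colours to $k+1$, add a vertex and join it to every old vertex by a two-element edge. □

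The main theorem is Theorem 3 of Arimura [2]. The alphabet there varies with the instance, and the statement below also covers fixed alphabets.

**Theorem 3** *Let $k\ge2$. Then* CONSISTENCY($\mathcal{TPL}^k$) *is* NP-*complete. This holds when $\Sigma$ is part of the input, and for every fixed $\Sigma$ containing a constant $\mathbf a$ and a symbol $\mathbf f$ of arity at least two.*

**Proof.** Patterns that cover no positive example can be discarded, and any other pattern is no larger than an example it covers. So we can guess at most $k$ patterns and match them against the examples in polynomial time. This puts the problem in NP.

For hardness, define the *overlay* $s\vee t$ of two ground trees. If they have the same root symbol $h$, of arity $r\ge0$, put

$$h(s_1,\dots,s_r)\vee h(t_1,\dots,t_r)=h(s_1\vee t_1,\dots,s_r\vee t_r).$$

Otherwise let $s\vee t$ be the larger of the two trees, or $s$ in case of a tie. For ground substitutions $\sigma$ and $\tau$, let $\sigma\vee\tau$ send each variable $x$ to $x\sigma\vee x\tau$.

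**Claim.** Every tree pattern $p$ satisfies $p\sigma\vee p\tau=p(\sigma\vee\tau)$. In particular, $L(p)$ is closed under $\vee$.

*Proof of the Claim.* If $p$ is a variable, this is the definition of $\sigma\vee\tau$. If $p=h(p_1,\dots,p_r)$ with $r\ge0$, the left side is $h(p_1\sigma\vee p_1\tau,\dots,p_r\sigma\vee p_r\tau)$, which equals the right side by induction. ◇

Put $\mathbf 0=\mathbf a$ and $\mathbf 1=\mathbf f(\mathbf a,\dots,\mathbf a)$. On these two trees, $\vee$ is Boolean OR. Given a hypergraph $(V,E)$, take a regular pattern $c$ with variables $x_1,\dots,x_n$. For definiteness, let $c=c_n$, where $c_0=\mathbf a$ and $c_i=\mathbf f(c_{i-1},x_i,\mathbf a,\dots,\mathbf a)$. For $S\subseteq V$, let $w_S$ be the instance of $c$ with $x_i=\mathbf 1$ for $i\in S$ and $x_i=\mathbf 0$ for $i\notin S$. The Claim, applied to $c$, gives

$$w_S\vee w_T=w_{S\cup T}. \tag{1}$$

The examples are

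$$Pos=\{\,w_{\{i\}}\mid i\in V\,\},\qquad Neg=\{\,w_e\mid e\in E\,\}.$$

These sets are disjoint because no edge is a singleton, and they can be written in logarithmic space.

Suppose that $L(q_1)\cup\dots\cup L(q_l)$ is consistent with them, where $l\le k$. Give each vertex $i$ a colour $j$ such that $w_{\{i\}}\in L(q_j)$. If all vertices of an edge $e$ had colour $j$, then (1) and the closure of $L(q_j)$ under $\vee$ would put the negative example $w_e$ in $L(q_j)$. So the hypergraph is $k$-colourable.

Conversely, take a $k$-colouring with no monochromatic edge. Obtain $q_j$ from $c$ by substituting $\mathbf 0$ for each $x_i$ such that $i$ does not have colour $j$. Then $w_S\in L(q_j)$ exactly when all vertices of $S$ have colour $j$. So $L(q_1)\cup\dots\cup L(q_k)$ contains every positive example and no negative one. □

**Example 1** Let $\mathbf f$ be binary, and abbreviate $\mathbf f(\mathbf f(\mathbf f(\mathbf a,t_1),t_2),t_3)$ to $[t_1,t_2,t_3]$. Three vertices with edges $\{1,2\}$ and $\{1,3\}$ give

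$$Pos=\{[\mathbf 1,\mathbf 0,\mathbf 0],\ [\mathbf 0,\mathbf 1,\mathbf 0],\ [\mathbf 0,\mathbf 0,\mathbf 1]\},\qquad Neg=\{[\mathbf 1,\mathbf 1,\mathbf 0],\ [\mathbf 1,\mathbf 0,\mathbf 1]\}.$$

The colour classes $\{1\}$ and $\{2,3\}$ yield the patterns $[x_1,\mathbf 0,\mathbf 0]$ and $[\mathbf 0,x_2,x_3]$. The pair remains consistent if the first pattern is replaced by $[\mathbf f(y,y),y,y]$, whose repeated variable links all three coordinates. The proof reads the same colouring from this pair without modifying either pattern.

The patterns built from a colouring are regular, while a colouring is recovered from arbitrary patterns. Regularity is also easy to check in the NP algorithm. The same proof therefore gives Theorem 4 of [2], and Theorem 1 gives the consequence for learning.

**Theorem 4** *Theorem 3 remains true with $\mathcal{TPL}^k_{reg}$ in place of $\mathcal{TPL}^k$.*

**Corollary 5** *Let $k$ and $\Sigma$ be as in Theorem 3. If $\mathrm{RP}\ne\mathrm{NP}$, then neither $\mathcal{TPL}^k$ nor $\mathcal{TPL}^k_{reg}$ is PAC-learnable.*

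The corresponding corollary in [2] is printed with P in place of RP. It is deduced there from the existence of a *randomized* hypothesis finder, so that argument also yields the RP form, which is the form claimed here.

## 3 Discussion

Arimura's proof [2] starts from the NP-completeness of consistency for $k$-term DNF, which Pitt and Valiant [8] had obtained from hypergraph colouring. It then takes three steps:

1. It encodes each Boolean coordinate by its own pair of trees, with a different depth for each coordinate.
2. It uses this encoding and an analysis of positions to eliminate repeated variables from a consistent hypothesis.
3. It translates regular patterns into DNF terms and back.

The proof above uses neither the DNF theorem nor any of these steps. Their place is taken by the Claim, whose induction never asks how often a variable occurs. Ishizaka, Arimura and Shinohara [5] also prove NP-completeness for $k=2$, and the same authors study learning with queries in [3]. Only the abstracts of those two papers were available to us, so our detailed comparison is with [2].

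Several ingredients are borrowed. Using one example per vertex and one per edge is the idea of Pitt and Valiant [8], also used by Alekhnovich *et al.* [1]. The trees $\mathbf 0$ and $\mathbf 1$ are those that [2] proposes for the regular case alone. The recursion defining $\vee$ follows the anti-unification of Plotkin [9] and Reynolds [10], except that at a disagreement it keeps one subtree instead of introducing a variable. Thus $s\vee t$ is an instance of the least general generalization of $s$ and $t$, which is another way to see that $L(p)$ is closed under $\vee$. Studying definable sets through the operations that preserve them is familiar from constraint satisfaction [6]. Our contribution is the observation that closure under overlay is all the reduction needs from an arbitrary pattern.

The shorter argument also asks less of the alphabet. For general patterns, [2] uses three symbols, two of which have arity growing with the instance. Here one constant and one binary symbol suffice. Unless $\mathrm P=\mathrm{NP}$, the condition on $\Sigma$ cannot be weakened.

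**Theorem 6** *Fix $k$, and fix an alphabet $\Sigma$ that has no constant or has no symbol of arity at least two. Then* CONSISTENCY($\mathcal{TPL}^k$) *is in* P.

**Proof.** Without a constant there are no ground trees, and the problem is trivial. If all arities are at most one, a ground tree of size $m$ is a path. Up to renaming of variables, it is an instance of exactly $m+1$ patterns: itself, and those obtained by replacing one subtree with a variable. Hence only linearly many patterns cover a positive example, and all choices of at most $k$ of them can be tested in polynomial time. □

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, Vol. 74, No. 1, pp. 16–34, 2008.

[2] H. Arimura. Unions of a bounded number of tree pattern languages are hard to learn. RIFIS Technical Report RIFIS-TR-CS-81, Kyushu University, 1994.

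[3] H. Arimura, H. Ishizaka, and T. Shinohara. Learning unions of tree patterns using queries. *Theoretical Computer Science*, Vol. 185, No. 1, pp. 47–62, 1997.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, Vol. 36, No. 4, pp. 929–965, 1989.

[5] H. Ishizaka, H. Arimura, and T. Shinohara. Finding tree patterns consistent with positive and negative examples using queries. *Annals of Mathematics and Artificial Intelligence*, Vol. 23, No. 1–2, pp. 101–115, 1998.

[6] P. Jeavons, D. Cohen, and M. Gyssens. Closure properties of constraints. *JACM*, Vol. 44, No. 4, pp. 527–548, 1997.

[7] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pp. 3–12, 1973.

[8] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *JACM*, Vol. 35, No. 4, pp. 965–984, 1988.

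[9] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence*, Vol. 5, pp. 153–163, 1970.

[10] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence*, Vol. 5, pp. 135–151, 1970.
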